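# The Cost of Comparing Agents Without a Global Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koll and Abbas monitor distributed Cyber-Physical Systems with drifting clocks against DiSTL, a fragment of Signal Temporal Logic (STL) in which each atom reads a single agent. We ask what happens to their semantics when an atom may compare agents. We consider affine atoms, bounded intervals and finitely described piecewise-affine signals, with rational data written in binary. Clocks may be any continuous, strictly increasing functions within the skew bound. In this setting we show that the set of satisfying cuts of every STL formula is a computable finite union of polyhedra, although some formulas are witnessed only by infinitely oscillating clocks. Deciding satisfaction is 2NEXPTIME-complete, already for 14 agents that merely output their own clocks. It is NEXPTIME-complete for formulas without punctual intervals, and for formulas that follow the DiSTL grammar. With single-agent atoms, all three problems are NP-complete.

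## 1 Introduction: Requirements That Compare Agents

The agents of a distributed Cyber-Physical System (CPS) timestamp their outputs with local clocks. These clocks are only known to stay within some $\varepsilon$ of a reference time, so one log is compatible with many synchronous traces. Koll and Abbas [11] say that a log satisfies a Signal Temporal Logic (STL) formula when some *retiming* of the clocks produces a satisfying trace. Their monitor approximates the *satdomain*, the set of possible global moments at which this happens.

That monitor handles a fragment, DiSTL, which restricts STL in two ways. It limits how temporal formulas are combined, so that retimings need not be tracked. It also requires every atom to be *local*, i.e. of the form $x_n\ge\beta$. Yet many requirements compare agents: one vehicle stays 5 m ahead of another, or several generators jointly cover a load. These call for *affine* atoms such as $x_1-x_2\ge5$. Is the semantics still decidable with such atoms, and which restriction accounts for more of the cost?

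The table gives the complexity of deciding satisfaction at time 0, for piecewise-affine signals, bounded intervals and binary constants.

| Formulas | Local atoms | Affine atoms |
|---|---|---|
| DiSTL grammar | NP-complete | NEXPTIME-complete |
| STL without punctual intervals | NP-complete | NEXPTIME-complete |
| Full STL | NP-complete | 2NEXPTIME-complete |

The column for local atoms uses standard arguments and serves as a baseline. With local atoms, a retiming can only move the moments at which an atom changes value. With affine atoms it can create such moments, and it can store data in the offsets between clocks.

*Related work.* Retimings of dense-time signals were used for SMT-based monitoring in [13,14]. Bonakdarpour et al. [3] monitor piecewise-constant signals, and Henry et al. [9] monitor timed words. In both models a log has finitely many events for the clocks to reorder. Chase and Garg [8] showed that predicate detection in discrete distributed computations is NP-complete. We know of no earlier decision procedure for full STL with affine atoms, piecewise-affine signals and unrestricted retimings.

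The closest geometric work is by Benerecetti et al. [2], who model check an untimed logic on polyhedral differential inclusions. For a finite set of directions, in place of a convex one, model checking is undecidable [4]. Brihaye et al. [6] show that time-bounded reachability is NEXPTIME-complete for rectangular hybrid automata with non-negative rates. Like them, we guess a path and solve a linear program. Our lower bounds have to work without control states, and with clocks that never stop.

We borrow several other tools:

- the stacking of unit time intervals, from Ouaknine et al. [16], who show that time-bounded satisfiability of metric temporal logic is EXPSPACE-complete;
- Reynolds' decision procedure over the reals, and his description of an interval by the formulas true at its ends [17];
- the bounded variability of non-punctual operators [1];
- the doubling of events by punctual operators [5];
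- the encoding of Turing machines by piecewise-affine maps [10,15].

*Contributions.* For affine atoms, bounded intervals and piecewise-affine signals, we:

1. Give an exact offline monitor for full STL, with no finite-variability assumption on the retimed atoms (Theorem 1).
2. Save one exponential for non-punctual formulas and for the DiSTL grammar (Theorem 2).
3. Prove matching lower bounds, and NP-hardness for one fixed formula (Theorem 3). These give unconditional limits on exact encodings into linear real arithmetic (Corollary 1).

*Organization.* Section 2 fixes the model and Section 3 states the problem. Section 4 gives the monitor, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Preliminaries

For vectors, $p<p'$ means strict inequality in every coordinate, and $\|\cdot\|$ is the maximum norm. A curve is *increasing* if every coordinate is continuous and strictly increasing. A *polyhedron* is the solution set of finitely many rational linear inequalities, strict or not. Feasibility of such a system is decidable in polynomial time. All input numbers are rationals written in binary.

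The main text sketches the arguments. Appendix A contains the full proofs.

### 2.1 Signal Model

A *distributed signal* $\mathbf x=(x_1,\dots,x_N)$ has one function $x_n:\mathbb R_{\ge0}\to\mathbb R$ per agent. We assume that each $x_n$ is *piecewise affine*: its domain is split into finitely many pieces $[b,b')$, the last one unbounded, and $x_n$ is affine on each. Jumps are allowed.

**Definition 1 (Retiming [11]).** Fix $\varepsilon>0$. A *retiming* is an increasing curve $\rho:\mathbb R_{\ge0}\to\mathbb R^N$ with $\rho(0)=0$ and $|\rho_n(\omega)-\omega|\le\varepsilon$ for all $n$ and $\omega$. It yields the trace $\mathbf x_\rho=(x_n\circ\rho_n)_n$.

### 2.2 Signal Temporal Logic (STL)

Formulas of STL [12] are given by
$$\varphi::=\top\mid f(x_1,\dots,x_N)\ge0\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathcal U_{[a,b]}\,\varphi,$$
where $f$ is affine and $0\le a\le b<\infty$. As in [11], $\alpha\,\mathcal U_{[a,b]}\beta$ holds at $\omega$ iff $\beta$ holds at some $\omega'\in[\omega+a,\omega+b]$ and $\alpha$ holds throughout $[\omega,\omega']$. The operators $\Diamond_I$ and $\Box_I$ are derived as usual. An interval is *punctual* if $a=b$.

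A *state formula* $\vartheta$ is a Boolean combination of atoms. The *DiSTL grammar* is
$$\varphi::=\vartheta\mid\varphi\vee\varphi\mid\varphi\wedge\vartheta\mid\Diamond_I\varphi\mid\Box_I\vartheta\mid\vartheta\,\mathcal U_I\,\varphi .$$
DiSTL itself is this grammar with local atoms.

## 3 Problem Formulation

A *cut* is a vector of $N$ local times and one reference time. The *satdomain* of $\varphi$ is
$$\mathcal S(\varphi)=\{(\rho(\omega),\omega)\mid \rho\text{ is a retiming and }(\mathbf x_\rho,\omega)\models\varphi\}.$$
For DiSTL, this is the satdomain of [11] restricted to cuts that lie on some retiming.

> **Main Problem.** Given $\mathbf x$, $\varepsilon$ and $\varphi$, compute $\mathcal S(\varphi)$ exactly. The decision version, *satisfaction*, asks whether $\mathbf 0\in\mathcal S(\varphi)$.

### 3.1 Why Are Affine Atoms Different?

With local atoms, a retiming matters only through the moments at which each agent passes finitely many known local times.

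**Proposition 1.** *With local atoms, satisfaction is in NP for full STL. It is NP-hard for formulas $\Diamond_{[1,2]}\vartheta$.*

No such list of moments exists for affine atoms.

*Example 1.* Let $x_1(t)=x_2(t)=t$ and $d=x_1-x_2$. Consider
$$\Diamond_{[0,1]}(d>0)\wedge\Box_{[1,2]}(d=0)\wedge\Box_{[0,1]}\big((d>0\to\Diamond_{[0,1]}d<0)\wedge(d<0\to\Diamond_{[0,1]}d>0)\big).$$
Under every witness, $d$ changes sign infinitely often in $[0,1)$. So no retiming with finitely many linear pieces is a witness. Yet a witness exists. Take $\rho_2(\omega)=\omega$, and for small $c>0$ take $\rho_1(\omega)=\omega+c(1-\omega)^2\sin\frac{\pi}{1-\omega}$ on $[0,1)$ and $\rho_1(\omega)=\omega$ afterwards.

## 4 Offline Monitoring: Characterization and Algorithm

We first solve an untimed problem about increasing curves, then reduce monitoring to it.

### 4.1 Characterizing the Satisfying Curves

An *untimed formula* $\Phi$ over $\mathbb R^D$ is built from affine atoms $h\ge0$, Boolean connectives, and the operators $\mathsf U$ and $\mathsf S$. It is read along a curve $\gamma:[0,1]\to\mathbb R^D$. The formula $\alpha\,\mathsf U\,\beta$ holds at $s$ iff $\beta$ holds at some $s'\in[s,1]$ and $\alpha$ holds throughout $[s,s']$. The operator $\mathsf S$ is its mirror image.

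We write $\mathsf F,\mathsf G$ for "sometime" and "always" in $[s,1]$, and $\mathsf P,\mathsf H$ for the same in $[0,s]$. A curve *satisfies* $\Phi$ if $\Phi$ holds at 0. The *size* $k$ of $\Phi$ counts $D$, the bits in its atoms, and its distinct subformulas.

The signs of the functions $h$ partition $\mathbb R^D$ into non-empty polyhedra, called *cells*. Let $A_h\in\{-,0,+\}$ be the sign of $h$ on the cell $A$, and let $\vec h$ be the linear part of $h$. Write $A\sqsubseteq A'$ if $A'_h=A_h$ whenever $A_h\ne0$. Define
$$A^{+}=\{A'\sqsupseteq A\mid \text{some }v>0\text{ has }\operatorname{sgn}\vec h(v)=A'_h\text{ for all }h\text{ with }A_h=0\}.$$
Define $A^-$ in the same way with $v<0$. These are the cells that an increasing curve can visit just after, and just before, a point of $A$.

**Definition 2 (Words).** A *word* is a map $w$ from a compact interval $[s_0,s_1]$ to cells such that, for each $h$, the sets $\{s\mid w(s)_h=+\}$ and $\{s\mid w(s)_h=-\}$ are relatively open. It is a *departure* if $w(s)\in w(s_0)^+$ for all $s>s_0$. It is an *arrival* if $w(s)\in w(s_1)^-$ for all $s<s_1$.

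Every continuous curve has a word, and untimed formulas can be evaluated on words. A word may change cell infinitely often, for instance on a Cantor set. The next lemma shows that such behavior needs arbitrarily little room.

**Lemma 1.** *Let $w$ be a departure, let $p$ lie in its first cell, and let $\mu>0$. Some increasing curve starts at $p$, stays within $\mu$ of $p$, and has word $w$. The symmetric statement holds for arrivals and curves ending at $p$.*

The *type* of a position in a word consists of its cell and the subformulas of $\Phi$ true there. Types range over a set $Q$ of $2^{O(k)}$ candidates. A type is *initial* if it occurs at the start of some word, and *final* if it occurs at the end of some word. A pair $(q,q')$ is a *link* if some word has these types at positions $s<s'$, and its restriction to $[s,s']$ is a departure or an arrival.

**Lemma 2.** *An increasing curve from $p$ to $p'$ satisfying $\Phi$ exists iff there are types $q_0,\dots,q_K$ and points $p=p_0<\dots<p_K=p'$, with $1\le K\le|Q|$, such that:*

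- *(C1) $q_0$ is initial and contains $\Phi$, and $q_K$ is final;*
- *(C2) every $(q_{j-1},q_j)$ is a link;*
- *(C3) every $p_j$ lies in the cell of $q_j$.*

*Proof sketch.* Compactness cuts a curve into finitely many departures and arrivals, and repeated types can be skipped. Conversely, we realize each link next to one of its endpoints by Lemma 1, and cover the remaining distance in a straight line.

Conditions (C1) and (C2) do not mention the points, and can be checked with Reynolds' procedure. The remaining conditions are linear.

**Lemma 3.** *There is a nondeterministic algorithm, running in time $2^{\mathrm{poly}(k)}$, whose non-rejecting branches output linear systems in $p$, $p'$ and auxiliary unknowns. An increasing curve from $p$ to $p'$ satisfying $\Phi$ exists iff $(p,p')$ extends to a solution of one of these systems.*

### 4.2 The Offline Monitor

The monitor scales time so that all intervals have integer endpoints. It then stacks the unit-length segments of a retiming side by side, which gives one increasing curve in exponentially many dimensions. On this curve, $\varphi$ becomes an untimed formula of exponential size. Finally, the monitor applies Lemma 3 and projects each system onto the starting cut.

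**Theorem 1.** *For a piecewise-affine signal and an STL formula $\varphi$ with affine atoms and bounded intervals, $\mathcal S(\varphi)$ is a computable finite union of polyhedra. Membership of a rational cut is decidable in 2NEXPTIME.*

Stacking can be avoided when the timing constraints involve only exponentially many moments. Lemma 3 is then applied between consecutive moments, to formulas of polynomial size.

**Theorem 2.** *In the setting of Theorem 1, satisfaction is in NEXPTIME if $\varphi$ has no punctual interval, and also if $\varphi$ follows the DiSTL grammar.*

## 5 Lower Bounds: Computing with Clock Offsets

Unless stated otherwise, every agent in this section outputs $x_n(t)=t$. Atoms are then affine conditions on the clocks.

### 5.1 Storing a Configuration

Fix a nondeterministic one-tape Turing machine in which every configuration has a successor and accepting configurations stay accepting.

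**Lemma 4.** *There are an integer $B\ge2$, a polynomial-time encoding $c\mapsto\langle c\rangle\in[0,1]^3$ of configurations, and Boolean combinations $\mathrm{Step}(\xi,\xi')$ and $\mathrm{Acc}(\xi)$ of affine inequalities, such that:*

1. *$\mathrm{Step}(\langle c\rangle,\langle c'\rangle)$ holds if $c'$ is a successor of $c$, and $\mathrm{Acc}(\langle c\rangle)$ holds if $c$ is accepting.*
2. *$\mathrm{Step}(\xi,\xi')$ implies $\|\xi\|\le1$.*
3. *Suppose $\|\xi-\langle c\rangle\|<1/B$. If $\mathrm{Acc}(\xi)$ holds, then $c$ is accepting. If $\mathrm{Step}(\xi,\xi')$ holds, then $\|\xi'-\langle c'\rangle\|\le B\|\xi-\langle c\rangle\|$ for some successor $c'$ of $c$.*

We use eleven *working agents*. After an invertible linear change of variables, their clocks are
$$2u+X_1,\quad 2u+X_2,\quad 2u+X_3,\quad 2u-X_1-X_2-X_3,$$
the same four expressions in $v$ and $Y$, and three more clocks $\eta,\delta,\delta'$. We call $X,Y\in\mathbb R^3$ *registers*, and $u,v$ their *odometers*. Between two clock vectors,
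$$3\|\Delta X\|<2\Delta u\ \Longrightarrow\ \text{the first four clocks increase}\ \Longrightarrow\ \|\Delta X\|<6\Delta u.\tag{1}$$
The same holds for $v$ and $Y$. Thus a register keeps its contents as long as its odometer barely moves.

An atom cannot constrain the speed of a clock. Instead we make the odometers overtake each other many times, by a margin $\eta$, within a distance that only just allows it. Each odometer must then almost stand still while the other passes.

Let $\kappa=100B^2$ and let $c_0$ be an initial configuration. Define
$$\begin{aligned}
\mathrm{Even}&:\ u-v=\eta\ \wedge\ \mathrm{Step}(Y/\eta,X/\eta)\ \wedge\ \delta'\ge\kappa\delta,\\
\mathrm{Odd}&:\ v-u=\eta\ \wedge\ \mathrm{Step}(X/\eta,Y/\eta)\ \wedge\ \delta\ge\kappa\delta',\\
\mathrm{Start}&:\ u\ge3-\delta\ \wedge\ Y=\eta\langle c_0\rangle,\\
\mathrm{End}&:\ u\le4\ \wedge\ \delta\le1\ \wedge\ \mathrm{Acc}(Y/\eta).
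\end{aligned}$$
Clocks are positive after time 0, so multiplying through by $\eta$ makes every atom affine.

For even $L\ge2$, an *$L$-chain* is a sequence of working-clock vectors $0<p_0<\dots<p_L$ satisfying Even at even indices, Odd at odd indices, Start at $p_0$ and End at $p_L$. We write $u_j,\eta_j,\delta_j$, and so on, for the values at $p_j$.

**Lemma 5.** *If some $L$-chain has $\eta_0\ge1/L-7\delta_0$, then the machine accepts from $c_0$ within $L$ steps. Conversely, if it does so, then some $L$-chain has $\eta_0=1/L$ and all clocks at most $\kappa$.*

### 5.2 Forcing a Long Computation

When $L$ is doubly exponential, the constant $1/L$ is too long to write in a formula. We let the clocks compute it by repeated halving. Let $M=2^n\ge4$ and $L=M2^M$. A *warm-up chain* is defined like an $M$-chain, but with the conditions
$$\begin{aligned}
\mathrm{Even}^\circ&:\ u-v=1/M\ \wedge\ X=Y/2, &\qquad \mathrm{Start}^\circ&:\ u\ge1-\delta\ \wedge\ Y=(1/M,0,0),\\
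\mathrm{Odd}^\circ&:\ v-u=1/M\ \wedge\ Y=X/2, & \mathrm{End}^\circ&:\ u\le2\ \wedge\ \eta\ge Y_1-\delta .
\end{aligned}$$

**Lemma 6.** *If a warm-up chain ends strictly below the start of an $L$-chain, then the latter has $\eta_0\ge1/L-7\delta_0$. If the machine accepts within $L$ steps, such a pair of chains exists with all clocks at most $\kappa$.*

It remains to force the alternation between Even and Odd. The alternations can come from the signal, from additional agents, or from punctual operators. These supply polynomially, exponentially and doubly exponentially many, respectively.

**Theorem 3.** *With affine atoms, satisfaction is:*

- *(a) 2NEXPTIME-hard for STL, even with $N=14$, $\varepsilon=1$, all $x_n(t)=t$, and temporal operators nested at most two deep;*
- *(b) NEXPTIME-hard for formulas $\Box_{[0,b]}\vartheta$ with $b>0$, all $x_n(t)=t$, and $N$ part of the input;*
- *(c) NP-hard for one fixed formula $\Box_{[0,b]}\vartheta$, with $N=16$ and $\varepsilon$ fixed, when the piecewise-affine signal is the input.*

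*Putting it all together.* Proposition 1 and Theorems 1–3 give the table in Section 1. Satisfiability of quantifier-free linear real arithmetic is in NP, and $\mathrm{NP}\subsetneq\mathrm{NEXPTIME}\subsetneq\mathrm{2NEXPTIME}$ by the nondeterministic time hierarchy theorem [7]. Hence:

**Corollary 1.** *No polynomial-time algorithm translates every instance in Theorem 3(b) into an equisatisfiable formula of quantifier-free linear real arithmetic. No $2^{\mathrm{poly}}$-time algorithm does so for the instances in Theorem 3(a).*

## 6 Conclusion

For affine atoms, bounded intervals and piecewise-affine signals, the retiming semantics of full STL can be monitored exactly. In terms of worst-case complexity, locality of atoms is the more important of DiSTL's two restrictions. Lifting only the grammar keeps satisfaction in NP, while lifting only locality makes it NEXPTIME-complete.

Our lower bounds use clocks with very uneven rates, which the model permits. We have not determined the complexity when drift rates are also bounded. Decidability for polynomial atoms, such as Euclidean separation, is also left open.

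## A Proofs

### A.1 Proposition 1

For agent $n$, list the positive local times $b_{n,1}<b_{n,2}<\cdots$ at which a piece begins or a non-constant piece meets a threshold. Their total number $K$ is polynomial. The retimed atoms are determined by the moments $e_{n,j}=\rho_n^{-1}(b_{n,j})$. By linear interpolation, a family $(e_{n,j})$ comes from a retiming iff it is positive, strictly increasing in $j$, and satisfies $|e_{n,j}-b_{n,j}|\le\varepsilon$.

Scale time so that $\varepsilon$, the $b_{n,j}$ and all interval endpoints are integers. An increasing bijection $g$ of $\mathbb R_{\ge0}$ with $g(t+1)=g(t)+1$ preserves these constraints and the truth of $\varphi$ at 0. So we may guess the $e_{n,j}$ among the multiples of $1/(K+1)$.

We then compute truth sets bottom-up as unions of intervals [12]. Conjunction and Until produce at most as many maximal intervals as their operands have together, and negation adds at most one. This takes polynomial time.

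For hardness, as in [8], take $x_n(t)=t$ and $\varepsilon=1$. At $\omega=1$ the atoms $x_n\ge1$ can take any combination of values. So $\Diamond_{[1,2]}\vartheta$ is satisfied iff $\vartheta$ is propositionally satisfiable. ∎

### A.2 Lemma 1

Let $w$ be a departure on $[0,1]$, and let $A=w(0)$. For each $A'\in A^+$, fix a vector $v_{A'}>0$ as in the definition of $A^+$. The set $O_{A'}=\{s\mid A'\sqsubseteq w(s)\}$ is relatively open. Put
$$y(s)=\sum_{A'\in A^+}\min\{1,\operatorname{dist}(s,[0,1]\setminus O_{A'})\}\,v_{A'},$$
where the distance to the empty set is infinite. The function $y$ is Lipschitz, say with constant $\lambda$.

Fix $s>0$. Every cell with a positive coefficient satisfies $A'\sqsubseteq w(s)$, and $w(s)$ itself has a positive coefficient. In particular $y(s)>0$. If $A_h=0$, every term of $\vec h(y(s))$ has sign $0$ or $w(s)_h$, and the term of $w(s)$ has sign $w(s)_h$. Therefore $\operatorname{sgn}\vec h(y(s))=w(s)_h$.

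Let $m(s)$ be the least coordinate of $y(s)$. For a constant $c>0$, define
$$g(s)=c\exp\Big(-\int_s^1\Big(\frac{\lambda}{m(\tau)}+\frac1\tau\Big)d\tau\Big),\qquad\gamma(s)=p+g(s)y(s),\qquad\gamma(0)=p.$$
Each function $\log(gy_i)$ is locally Lipschitz on $(0,1]$, with derivative at least $1/s$ almost everywhere. Also $0<g(s)\le cs$. Hence $\gamma$ is increasing on $[0,1]$.

The functions $h$ with $A_h=0$ have the required signs along $\gamma$. For small $c$, the other functions keep their signs at $p$, as they do in $w$, and $\gamma$ stays within $\mu$ of $p$. Reflecting time and space gives the claim for arrivals. ∎

### A.3 Lemma 2

*Only if.* Let $\gamma$ be such a curve, and let $A$ be the cell of $\gamma(s)$. For $s'$ near $s$, the non-zero signs of $A$ persist. If $A_h=0$, then $h(\gamma(s'))=\vec h(\gamma(s')-\gamma(s))$. So the word of $\gamma$ is a departure on every short enough interval starting at $s$, and an arrival on every short enough interval ending at $s$.

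By compactness (Cousin's lemma), $[0,1]$ splits into finitely many such intervals. The points and types at their ends satisfy (C1)–(C3).

If $q_i=q_j$ with $i<j<K$, delete entries $i+1,\dots,j$. The conditions survive, because $(q_i,q_{j+1})$ is a link and $p_i<p_{j+1}$. Eventually $q_0,\dots,q_{K-1}$ are distinct, so $K\le|Q|$.

*If.* For each link choose a witnessing word $w_j$ and interval $[s_j,s'_j]$. Concatenate these pieces, identifying adjacent endpoints, to obtain a word $\bar w$. We claim that every position has the same type in $\bar w$ as in its own $w_j$.

We use induction on subformulas. Atoms and Boolean connectives are immediate. In any word, and for any $s\le s^*$, the formula $\alpha\,\mathsf U\,\beta$ holds at $s$ iff

- it has a witness in $[s,s^*]$, or
- $\alpha$ holds on $[s,s^*]$ and $\alpha\,\mathsf U\,\beta$ holds at $s^*$.

So agreement on $\alpha\,\mathsf U\,\beta$ at the right end of a piece gives agreement on the whole piece. It then passes to the right end of the previous piece, which carries the same type. At the last position of $\bar w$, the formula is equivalent to $\alpha\wedge\beta$. This is also true in $q_K$, since $q_K$ is final. The case of $\mathsf S$ is symmetric and uses that $q_0$ is initial. The claim follows, and so $\bar w$ satisfies $\Phi$.

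Suppose piece $j$ is a departure. By Lemma 1, realize it from $p_{j-1}$ on so small a scale that its endpoint $\tilde p$ satisfies $\tilde p<p_j$. Both $\tilde p$ and $p_j$ lie in the cell of $q_j$. The segment between them is increasing, and stays in that cell by convexity. If piece $j$ is an arrival, realize it next to $p_j$ and put the segment first.

The result is an increasing curve from $p$ to $p'$. Its word is $\bar w\circ f$ for a continuous non-decreasing surjection $f$. Such an $f$ maps every $[s,s']$ onto $[f(s),f(s')]$. By induction, a formula therefore holds at $s$ in $\bar w\circ f$ iff it holds at $f(s)$ in $\bar w$. So the curve satisfies $\Phi$. ∎

### A.4 Lemma 3

We use the following theorem of Reynolds [17]: *satisfiability of propositional temporal logic with strict Until and Since over $(\mathbb R,<)$, under arbitrary valuations, is in PSPACE.*

Whether $(q,q')$ is a link reduces to an instance of this problem of size $\mathrm{poly}(k)$. Use one proposition for each of $h>0$ and $h<0$, and one for each subformula. Four more propositions, each true at exactly one point, mark the two ends of the word and the positions $s<s'$. Between the end markers, require the following.

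1. The sign propositions describe a cell, and each holds on a relatively open set. Openness is expressible with the strict operators.
2. Each subformula's proposition obeys its semantic clause.
3. The types at $s$ and $s'$ are $q$ and $q'$.
4. With $A,A'$ the cells of $q,q'$, either all cells on $(s,s']$ lie in $A^+$, or all cells on $[s,s')$ lie in $(A')^-$.

Being a cell, and lying in $A^+$ or $(A')^-$, are linear feasibility tests on a sign vector. They have Boolean circuits constructible in polynomial time, which we encode with one proposition per gate. Initial and final types are tested in the same way. Each test takes time $2^{\mathrm{poly}(k)}$.

The algorithm guesses $q_0,\dots,q_K$ and checks (C1) and (C2). It outputs (C3) together with $p=p_0<\dots<p_K=p'$. Lemma 2 gives correctness. ∎

### A.5 Theorem 1

Scale time so that the interval endpoints are integers. Let the *horizon* $T(\psi)$ be the largest sum of right endpoints along a branch of $\psi$. Then $T=T(\varphi)$ is at most exponential in the input size.

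Use coordinates $r$ and $t_{i,n}$, for $0\le i\le T$ and $1\le n\le N$. A retiming $\rho$ and a time $\omega$ define an increasing curve by
$$r(s)=\omega+s,\qquad t_{i,n}(s)=\rho_n(\omega+i+s),\qquad s\in[0,1].$$
For each subformula $\psi$ and each $i\le T-T(\psi)$, we construct an untimed formula $\psi^i$ that holds at $s$ iff $\psi$ holds at $\omega+i+s$.

An atom becomes a disjunction over all choices of one piece per agent. Each disjunct says that the $t_{i,n}$ lie in the chosen pieces and satisfy the resulting affine inequality. Boolean connectives are kept.

Let $\psi=\alpha\,\mathcal U_{[a,b]}\beta$. Its possible witnesses are the times $\omega+i+m+s'$ with integer $a\le m\le b$ and $s'\in[0,1]$, where $s'\ge s$ if $m=a$, and $s'\le s$ if $m=b$. Accordingly, let $\psi^i=\bigvee_{m=a}^b\chi_m$. Here $\chi_0$ is $\alpha^i\wedge\beta^i$ if $b=0$, and $\alpha^i\,\mathsf U\,\beta^i$ otherwise. For $m\ge1$,
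$$\chi_m=\mathsf G\alpha^i\wedge\bigwedge_{0<l<m}(\mathsf G\alpha^{i+l}\wedge\mathsf H\alpha^{i+l})\wedge\mathsf O_m(\beta^{i+m}\wedge\mathsf H\alpha^{i+m}).$$
In this formula, $\mathsf O_m\zeta$ stands for $\zeta$ if $a=m=b$, for $\mathsf F\zeta$ if $a=m<b$, for $\mathsf P\zeta$ if $a<m=b$, and for $\mathsf F\zeta\vee\mathsf P\zeta$ otherwise.

Let $\Phi=\varphi^0\wedge\mathsf G\bigwedge_{i,n}|t_{i,n}-r-i|\le\varepsilon$, which has exponential size. We claim that $C\in\mathcal S(\varphi)$ iff

- $C=\mathbf 0$ or $C>\mathbf 0$, and
- some increasing curve satisfying $\Phi$ has $C=(t_{0,1}(0),\dots,t_{0,N}(0),r(0))$, $r(1)=r(0)+1$, and $t_{i,n}(1)=t_{i+1,n}(0)$ for all $i<T$ and all $n$.

Necessity follows from the construction. For sufficiency, reparametrize the curve by $r$ and lay its $T+1$ layers end to end. This gives an increasing curve from $C$ that obeys the skew bound. Precede it by the segment from $\mathbf 0$ to $C$, and continue it at unit rate. The result is a retiming under which $\varphi$ holds at $C$.

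Apply Lemma 3 and add the endpoint equations. Projecting the resulting systems onto $C$ by Fourier–Motzkin elimination gives the polyhedra. To test membership, guess one system, of doubly exponential size, and check its feasibility. ∎

### A.6 Theorem 2

*No punctual intervals.* Scale as above, and let the integer $T\ge1$ bound the horizon. Restricting all time quantifiers to $[0,T]$ does not change the truth of $\varphi$ at 0. Rewrite
$$\alpha\,\mathcal U_{[a,b]}\beta\ \equiv\ \Box_{[0,a]}(\alpha\,\mathsf U\,\beta)\wedge\Diamond_{[a,b]}\beta,$$
omitting $\Box_{[0,a]}$ if $a=0$. The number of distinct subformulas stays linear. The only timed operators left are $\Diamond_{[a,b]}$ with $b-a\ge1$.

Fix a retiming and a subformula $\Diamond_{[a,b]}\beta$. For $0\le i<T$, let $Z_i$ be the set of times in $[i,i+1]$ at which $\beta$ holds. The subformula's truth set is $[0,T]\cap\bigcup_i(Z_i-[a,b])$. Since $b-a\ge1$, each non-empty $Z_i-[a,b]$ is an interval from $\inf Z_i-b$ to $\sup Z_i-a$. It contains an endpoint iff the corresponding bound of $Z_i$ is attained.

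Mark the following times in $[0,T]$: the integers, all these infima and suprema, all these interval endpoints, and the times at which an agent enters a new piece. There are at most exponentially many marks $0=\tau_0<\dots<\tau_J=T$.

The algorithm guesses:

- $J$ and the roles played by each mark;
- which sets $Z_i$ are empty and which interval endpoints are negative;
- each agent's piece and each subformula's truth value at each mark, with $\varphi$ true at $\tau_0$.

The cuts at the marks are unknowns, the first being $\mathbf 0$, and the guesses impose linear constraints on them. The guesses also determine a *claimed* truth set for each $\Diamond$-subformula, which is a union of marks and open gaps.

For each $Z_i$ claimed non-empty, the algorithm checks that $i\le\inf Z_i\le\sup Z_i\le i+1$, and that $\beta$ is guessed true there if the two bounds coincide. It also checks that $\beta$ is guessed false at the marks of $[i,i+1]$ outside these bounds, or at all of them if $Z_i$ is claimed empty.

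On the gap $[\tau_{j-1},\tau_j]$, add to the cut a coordinate $y$ running from 0 to 1. Translate each subformula $\psi$ into an untimed formula $\psi_j$ as follows.

- An atom uses the pieces guessed at $\tau_{j-1}$ when $y<1$, and those guessed at $\tau_j$ when $y=1$.
- Boolean connectives are kept.
- A $\Diamond$-subformula becomes its claimed value in each of the cases $y=0$, $0<y<1$ and $y=1$.
- $\alpha\,\mathsf U\,\beta$ becomes $\alpha_j\,\mathsf U\,(\beta_j\vee y=1)$ if $j<J$ and it is guessed true at $\tau_j$. Otherwise it becomes $\alpha_j\,\mathsf U\,\beta_j$.

Let $\Phi_j$ assert that:

1. the skew bound holds, and the clocks lie in the pieces just specified;
2. every $\psi_j$ has its guessed values at both ends;
3. $\beta_j$ fails for $0<y<1$ if the gap is excluded from $Z_i$ by the guessed bounds or by emptiness;
4. $\mathsf G(y>0\to\mathsf P(y>0\wedge\beta_j))$ if $\tau_{j-1}$ is an unattained infimum for $\beta$, and the mirror image if $\tau_j$ is an unattained supremum.

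A satisfying retiming yields correct guesses and curves satisfying every $\Phi_j$. Conversely, such curves concatenate, and extend at unit rate to a retiming. Each $\psi_j$ then agrees with $\psi$ on its gap, by induction on $\psi$. For $\Diamond_{[a,b]}\beta$, the checks and items 2–4 show that the guessed bounds and their attainment are correct. For $\mathsf U$, use item 2 and backward induction on $j$. So $\varphi$ holds at 0.

Each $\Phi_j$ has polynomial size. Applying Lemma 3 to every gap gives one linear system of exponential size, which we test for feasibility.

*DiSTL grammar.* Conjunction, $\Diamond_I$ and the right argument of $\mathcal U_I$ distribute over disjunction. So we may guess one side of each disjunction outside the state formulas.

The remaining formula asks for polynomially many successive times whose differences lie in given intervals. It requires state formulas at these times and throughout some of the intervals between them. A final $\Box_{[a,b]}\vartheta$ contributes two intervals, of lengths $a$ and $b-a$. Mark these times and the changes of piece, and guess their order. Each gap then carries an untimed formula of polynomial size, and we finish as above. ∎

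### A.7 Lemma 4

Choose an even $B$ large enough to name the states, and separately the tape symbols, by even digits below $B$. Let the blank be 0. Consider a configuration with state $q$, symbols $l_1l_2\cdots$ to the left of the head read outwards, and symbols $r_1r_2\cdots$ from the head rightwards. Encode it as
$$\Big(q/B,\ \sum_il_iB^{-i},\ \sum_ir_iB^{-i}\Big).$$
This point lies in the box $\{q/B\}\times[l_1/B,(l_1+1)/B]\times[r_1/B,(r_1+1)/B]$. Distinct boxes are at distance at least $1/B$.

On that box, a transition that writes $r'$ and enters state $q'$ sends $\xi$ to
$$\Big(\frac{q'}B,\ \frac{r'+\xi_2}B,\ B\xi_3-r_1\Big)\qquad\text{or}\qquad\Big(\frac{q'}B,\ B\xi_2-l_1,\ \frac{l_1+\xi_3}B+\frac{r'-r_1}{B^2}\Big),$$
according to whether it moves right or left. Both maps are $B$-Lipschitz.

Let Step say that $\xi$ lies in a box and $\xi'$ is its image under a transition of that box. Let Acc describe the boxes with accepting states. Items 1 and 2 are immediate. Item 3 holds because the only box at distance less than $1/B$ from $\langle c\rangle$ is its own. ∎

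### A.8 Lemma 5

In a chain, let $\sigma_j>0$ be the increase, from $p_{j-1}$ to $p_j$, of the odometer that leads at $p_{j-1}$. Then $\max(u,v)$ increases by $\sigma_j+\eta_j$, so
$$u_L-u_0=\sum_{j=1}^L(\sigma_j+\eta_j).\tag{2}$$
Call $Y$ the *source* and $X$ the *target* at even indices, and the reverse at odd indices. The target at $j-1$ is the source at $j$, and its odometer is the one that increases by $\sigma_j$.

*From a chain to a run.* For even $j<L$ we have $\delta_{j+2}>\delta_{j+1}\ge\kappa\delta'_{j+1}>\kappa\delta'_j\ge\kappa^2\delta_j$. Since $\delta_L\le1$, it follows that $\delta_0<\kappa^{-L}$. In particular, $\eta_0\ge1/(2L)$. By (2), Start and End,
$$\sum_{j=1}^L\big(\sigma_j+\eta_j-\eta_0\big)\le1+\delta_0-L\eta_0\le8L\delta_0 .$$
All summands are positive, so $\sigma_j+\eta_j-\eta_{j-1}\le8L\delta_0$ for each $j$.

Let $\eta_j\xi_j$ and $\eta_j\xi'_j$ be the source and target at $p_j$. Then $\mathrm{Step}(\xi_j,\xi'_j)$ holds, so $\|\xi_j\|\le1$. By (1), $\|\eta_j\xi_j-\eta_{j-1}\xi'_{j-1}\|<6\sigma_j$. Therefore
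$$\|\xi_j-\xi'_{j-1}\|\le\frac{6\sigma_j+\eta_j-\eta_{j-1}}{\eta_{j-1}}\le96L^2\delta_0=:e .$$
Since $\kappa=100B^2$, we have $eB^L<1/B$.

Start gives $\xi_0=\langle c_0\rangle$. Lemma 4 now yields, by induction, a run $c_0,\dots,c_L$ with
$$\|\xi_j-\langle c_j\rangle\|\le e\,\frac{B^j-1}{B-1}<\frac1B .$$
By End, $c_L$ is accepting.

*From a run to a chain.* Take a run $c_0,\dots,c_{L+1}$ with $c_L$ accepting, and a small $\theta>0$. Set
$$\eta_j=1/L+j\theta,\qquad\sigma_j=2\theta,\qquad u_L=4.$$
Together with $u_j-v_j=(-1)^j\eta_j$, this determines both odometers. Let the source at $p_j$ be $\eta_j\langle c_j\rangle$ and the target be $\eta_j\langle c_{j+1}\rangle$. Let $(\delta_j,\delta'_j)$ be $(2\kappa)^{j-L}(1,\kappa)$ for even $j$, and $(2\kappa)^{j-L}(\kappa,1)$ for odd $j$.

By (2), $u_0\to3$ as $\theta\to0$. So for small $\theta$ all four conditions hold, and all clocks lie in $(0,\kappa]$.

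It remains to check that the clocks increase. This is clear for $\eta$, $\delta$ and $\delta'$. From $p_{j-1}$ to $p_j$, the old target changes by at most $\theta$ while its odometer gains $2\theta$. The other register changes by at most $\eta_j$ while its odometer gains $\eta_{j-1}+2\theta+\eta_j>2\eta_j$. In both cases (1) applies. ∎

### A.9 Lemma 6

Here $\eta_0$ and $\delta_0$ refer to the start of the $L$-chain. Throughout the warm-up chain, $\delta<\delta_0$.

Identity (2), with constant margin $1/M$, gives $\sum_j\sigma_j<\delta_0$ for the warm-up chain. By (1), the source at index $j$ is within $6\sigma_j$ of half the source at index $j-1$. So at the end, $Y_1\ge2^{-M}/M-6\delta_0$. Then $\mathrm{End}^\circ$ gives $\eta_0\ge1/L-7\delta_0$.

Conversely, take the $L$-chain built in A.8. For the warm-up chain, let the source at index $j$ be $(2^{-j}/M,0,0)$ and let the target be half of it. Set $\sigma_j=\delta_0/(2M)$, and end at $u=2$. Let $\delta$ and $\delta'$ increase within $(\delta_0/2,\delta_0)$, and let $\eta$ increase within $(1/L-\delta_0/2,\,1/L)$. The four conditions hold and all clocks are positive.

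At each step, one register is unchanged while its odometer gains $\sigma_j$. The other changes by at most $1/M$ while its odometer gains more than $2/M$. Between the two chains, each register changes by at most $1/L$ while each odometer gains more than $1/2$. By (1), all clocks increase. ∎

### A.10 Theorem 3

Let $\Lambda(z)=\min(2z,2-2z)$. On $[0,1]$, the iterate $\Lambda^m$ takes a value in $\{0,1\}$ exactly at the points $j/2^m$, where it equals $j\bmod2$.

*(a)* Take a machine for a language in 2NEXPTIME. For a given input, choose $n\ge2$, polynomial in its length, such that $2^{2^n}$ steps suffice. Let $M=2^n$ and $L=2^{M+n}$.

Add three agents with clocks $t_1,t_2,t_3$, and put $z=(t_1-t_2)/t_3$. Under any retiming, $z$ is continuous for $\omega>0$. For a constant $c$, the condition $z=c$ is affine. Define
$$\begin{aligned}
\mathrm{Beat}={}&\Diamond_{[1,1]}(z=0)\wedge\Diamond_{[3/2,3/2]}(z=1)\\
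&\wedge\Box_{[1,M+n]}\big((z\in\{0,1\}\to\Diamond_{[1,1]}z=0)\wedge(z=\tfrac12\to\Diamond_{[1,1]}z=1)\big),\\
\mathrm{Run}_m={}&\Diamond_{[m,m]}\mathrm{Start}\wedge\Diamond_{[m+1,m+1]}\mathrm{End}\\
&\wedge\Box_{[m,m+1]}\big((z=0\to\mathrm{Even})\wedge(z=1\to\mathrm{Odd})\big).
\end{aligned}$$
Let $\mathrm{Run}^\circ_m$ use the warm-up conditions instead. The instance is
$$\varphi=\mathrm{Beat}\wedge\mathrm{Run}^\circ_n\wedge\mathrm{Run}_{M+n},\qquad\varepsilon=\kappa+M+n+1 .$$
It is computable in polynomial time.

Suppose a retiming satisfies $\varphi$. We claim that for $1\le m\le M+n$ there are times $m=\tau_0<\dots<\tau_{2^m}=m+1$ with $z(\tau_j)=j\bmod2$. For $m=1$, take $1,\frac32,2$. For the inductive step, continuity gives a time with $z=\frac12$ between any two consecutive $\tau_j$. Insert these times and shift the whole sequence by 1.

The cases $m=n$ and $m=M+n$ give a warm-up chain followed by an $L$-chain. By Lemmas 6 and 5, the machine accepts.

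Conversely, suppose it accepts. Let $z(m+s)=\Lambda^m(s)$ for $1\le m\le M+n$ and $s\in[0,1]$, and let $z=0$ elsewhere. Set
$$t_1=\omega+\theta\omega z(\omega),\qquad t_2=\omega,\qquad t_3=\theta\omega .$$
These clocks increase for small $\theta\in(0,1)$.

Interpolate the working clocks linearly from 0 through the two chains of Lemma 6, placed at times $n+j/M$ and $M+n+j/L$. After time $M+n+1$, run all clocks at unit rate. The working clocks are at most $\kappa$ until then, so the skew bound holds. This retiming satisfies $\varphi$.

Finally, replace $\rho(\omega)$ by $\rho(\varepsilon\omega)/\varepsilon$ and rescale the constants in $\varphi$. This makes the skew 1.

*(b)* Take a machine for a language in NEXPTIME, and let $L=2^n\ge2$ bound its running time. Add agents with clocks $t,t_1,\dots,t_n$. Put $z_0=t-1$ and $z_i=2^{n+1}(t_i-t)$. Let $\vartheta$ say that, if $1\le t\le2$, then:

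- $z_i=\Lambda(z_{i-1})$ for $1\le i\le n$;
- $z_n=0$ implies Even, and $z_n=1$ implies Odd;
- $t=1$ implies $\mathrm{Start}\wedge\eta=1/L$, and $t=2$ implies End.

Use the formula $\Box_{[0,\kappa+2]}\vartheta$ with $\varepsilon=\kappa$. By the skew bound, $t$ passes through all of $[1,2]$ by time $\kappa+2$. Under a satisfying retiming, the moments with $t=1+j/L$ therefore give an $L$-chain with $\eta_0=1/L$. By Lemma 5, the machine accepts.

Conversely, suppose it accepts, and let $t=\omega$. Let $t_i=\omega+2^{-n-1}\Lambda^i(\omega-1)$ on $[1,2]$, and $t_i=\omega$ elsewhere. These clocks have slope at least $\frac12$. Interpolate the working clocks from 0 through the chain of Lemma 5 at times $1+j/L$, and then continue at unit rate. This is a satisfying retiming.

*(c)* Fix a machine for an NP-complete language, and let $L\ge2$ be an even polynomial bound on its running time. Add four agents with constant signals: one outputs $1/L$, and three output the coordinates of $\langle c_0\rangle/L$. Replace the equation in Start by the requirement that $\eta$ and $Y$ equal these outputs.

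Add one more agent, with signal $y$. Let $\tau_j=1+j/L$. On $[\tau_j,\tau_{j+1})$, for $0\le j\le L$, set $y(t)=a_j+t-\tau_j$. Here $a_0=2$, $a_L=3$, and $a_j=j\bmod2$ otherwise. Set $y=-1$ elsewhere. Then $y$ is a non-negative integer exactly at the local times $\tau_0,\dots,\tau_L$.

Let $\vartheta$ require Even when $y\in\{0,2,3\}$, Odd when $y=1$, Start when $y=2$, and End when $y=3$. The formula $\Box_{[0,\kappa+2]}\vartheta$ and the skew $\varepsilon=\kappa$ do not depend on the input. The argument of (b) applies, with the five added clocks equal to $\omega$ in the converse direction. ∎
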